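\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Optimal Peak Age of Information in High-Mobility Random-Access Poisson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dense wireless network, an update that refreshes one receiver interferes with all the others. Sun, Zhao, Yang, Zhan, Wang and Quek found the packet arrival rate and the channel access probability that minimize the peak age of information (AoI) in the high-mobility model of a Poisson bipolar network with slotted ALOHA, Rayleigh fading and unit-size buffers. Their argument differentiates a success probability that is defined only through a fixed-point equation. This paper gives a short proof in the same model. When the arrival rate is replaced by the fraction $x$ of slots in which a node transmits, the peak AoI becomes $e^{K+ax}(1/x+1/q)$ on the triangle $0<x\le q\le1$, where $q$ is the access probability and $a$, $K$ are constants of the network. Hence $q=1$ is optimal, and the best $x$ follows from a quadratic equation. No implicit differentiation or classification of roots is needed. The optima for tuning either parameter alone are obtained in the same way. The resulting lower bounds hold at every root of the fixed-point equation, and each is attained at a unique parameter choice, at the largest root. In sufficiently dense networks the joint optimum cannot be stated without this choice of root.
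\end{abstract}

\begin{IEEEkeywords}
Age of information, slotted ALOHA, Poisson bipolar network, fixed-point equation.
\end{IEEEkeywords}

\section{Introduction}
Monitoring and control applications in the Internet of Things act on the latest report that they have received from a sensor. The \emph{age of information} (AoI), which is the time since that report was generated, measures how stale their knowledge is. For a single link, the update rate minimizing the average AoI was studied in \cite{kaul}, and the peak AoI of queues that discard packets was analyzed in \cite{costa}.

When many links share a channel, the service rate of each depends on the traffic of the others. The AoI of ALOHA-like access to a collision channel was treated in \cite{ky}. Fading and path loss can be included by placing the nodes according to a Poisson point process \cite{baccelli,haenggi}. In this setting, bounds on the distribution of the average AoI were given in \cite{hu}, and the interaction among queues was analyzed in \cite{yang}.

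For highly mobile nodes with unit-size buffers, Sun \emph{et al.} \cite{sun} minimized the peak AoI in closed form. Their main result \cite[Theorem~4]{sun} states that the best channel access probability is $q=1$ at every density, and gives the best packet arrival rate $\xi$ and the minimum.\footnote{Statement numbers and comments on proofs refer to the arXiv version of \cite{sun}.} The obstacle is that the success probability $p$ solves a transcendental equation with up to three roots. In \cite{sun}, these roots are classified and differentiated implicitly, a stationary point in $\xi$ is computed for each $q$, and the resulting value is then studied as a function of $q$. Later, Zhao \emph{et al.} \cite{zhao} met an equation of the same form for age-threshold ALOHA. They also split the optimization into one-parameter problems, and they examined the bistable region. Their paper surveys further work on the model of \cite{sun}, concerning average AoI and energy.

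In this paper, we observe that the fixed-point equation need not be solved for $p$, because it can be solved for $\xi$. Let $x$ be the fraction of slots in which a node transmits. Then $p$, $\xi$ and the peak AoI are elementary functions of $(q,x)$, and the only constraint is $0<x\le q\le1$. At fixed $x$, raising $q$ shortens the wait in the buffer and leaves the interference unchanged, so $q=1$ is optimal. One explicit derivative in $x$ completes the proof of \cite[Theorem~4]{sun}, for all densities. The same coordinates yield the two one-parameter results \cite[Theorems~2 and~3]{sun}. All roots are handled at once, and each minimum turns out to be attained at the largest one.

The model and the optimal values are those of \cite{sun}, and the change of variable has precedents. Describing ALOHA by its total channel traffic goes back to Abramson \cite{abramson}. The closest argument known to us is that of Munari \cite[Section~IV]{munari}, for the average AoI on a collision channel without feedback. He holds the overall transmission probability fixed, makes the access probability of fresh packets as large as possible, and then optimizes the overall probability. In his model that probability is a linear function of the access probabilities, and no fixed point arises. Our contribution is to show that the same variable removes the fixed point from the problem of \cite{sun}.

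Section~\ref{sec:model} recalls the model. Section~\ref{sec:p} parametrizes the solutions of the fixed-point equation, and Section~\ref{sec:aoi} states the optimization results. Section~\ref{sec:disc} compares the two proofs and discusses the choice of root, and Section~\ref{sec:conc} concludes. The proofs are in the appendices and use no result of \cite{sun}.

\section{System Model and Preliminaries}\label{sec:model}
We work in the model of \cite{sun}. Transmitters form a Poisson point process (PPP) of density $\lambda>0$ in the plane, and each has its own receiver at distance $R>0$. Time is slotted, and each buffer holds one packet. A slot begins with a packet arrival with probability $\xi\in(0,1]$, and the new packet is lost if the buffer is occupied. A node that now holds a packet transmits it with probability $q\in(0,1]$. The packet leaves at the end of the slot if it is decoded, and stays otherwise. All arrival and access trials are independent.

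\subsection{Interference and Decoding}
Place the typical receiver at the origin, and let $\Psi$ be the set of other nodes transmitting in a given slot. A transmission is decoded when the signal-to-interference-plus-noise ratio exceeds a threshold $\theta>0$, so it succeeds with probability
\begin{equation}\label{eq:sinr}
p=P\left(\frac{h_0R^{-\alpha}}{\sum_{y\in\Psi}h_y|y|^{-\alpha}+\gamma^{-1}}>\theta\right).
\end{equation}
Here $\alpha>2$ is the path-loss exponent, $\gamma^{-1}\ge0$ is the normalized noise power, and the fading gains are independent exponential variables of mean one.

We call the long-run fraction of slots in which a node transmits its \emph{activity}, and denote it by $x$. In the notation of \cite{sun}, $x=q\rho$, where $\rho$ is the offered load. The \emph{high-mobility} assumption, which is part of the model here as it is there, is that in steady state $\Psi$ is a PPP of density $\lambda x$, drawn afresh in every slot together with the fading, independently of the typical queue. A buffered packet therefore departs in each slot with probability $qp$. Throughout, we write
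\begin{equation}\label{eq:const}
a=\lambda cR^2,\qquad K=\theta R^\alpha\gamma^{-1},\qquad b=\frac1\xi-1,
\end{equation}
where $c=\pi\theta^{2/\alpha}\frac{2\pi/\alpha}{\sin(2\pi/\alpha)}$ is the constant of \cite[Appendix~A]{sun}. The optimization uses only that $a>0$ and $K\ge0$.

\subsection{Performance Metric}
Let $T_k$ be the number of slots that the $k$th delivered packet spends in the buffer, including its last slot, and let $Y_k$ be the time between deliveries $k-1$ and $k$. Just before delivery $k$, the age is $T_{k-1}+Y_k$. The peak AoI is the average of these values,\footnote{This is the quantity optimized in \cite{sun}. Reading the age at the start of the delivery slot would subtract one from every peak and change no optimizer.}
\begin{equation}\label{eq:defA}
A_p=\lim_{n\to\infty}\frac1n\sum_{k=2}^{n+1}(T_{k-1}+Y_k).
\end{equation}

\section{Success Probability and Activity}\label{sec:p}
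The activity determines the success probability through the interference, and the success probability determines the activity through the queue. The first lemma records both relations.

\begin{lemma}\label{lem:fp}
In steady state,
\begin{equation}\label{eq:pair}
p=e^{-K-ax},\qquad \frac1x=\frac1q+bp .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

Eliminating $x$ gives the fixed-point equation of \cite[Lemma~1]{sun},
\begin{equation}\label{eq:fp}
p=\Phi(p),\qquad \Phi(p)=\exp\left\{-K-\frac{a}{1/q+bp}\right\}.
\end{equation}
The map $\Phi$ is continuous and nondecreasing from $[0,1]$ into $(0,1)$. Its iterates starting from $1$ thus decrease and never fall below any root, so they converge to the largest root, denoted by $p_L$. This root is a steady-state point in the terminology of \cite{sun}.

An \emph{operating point} is a triple $(q,\xi,p)\in(0,1]^3$ in which $p$ is any root of \eqref{eq:fp}. Its activity $x$ is given by the second equation in \eqref{eq:pair}. Several operating points may share the same $(q,\xi)$, but the next lemma shows that $(q,x)$ identifies exactly one.

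\begin{lemma}\label{lem:tri}
The map $(q,\xi,p)\mapsto(q,x)$ is a bijection from the operating points onto the triangle $0<x\le q\le1$. Its inverse is given by
\begin{equation}\label{eq:inv}
p=e^{-K-ax},\qquad \frac1\xi=1+e^{K+ax}\left(\frac1x-\frac1q\right).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\section{Minimum Peak Age of Information}\label{sec:aoi}
We now express the peak AoI in the new coordinates. The first expression below is the one in \cite[Lemma~2]{sun}.

\begin{lemma}\label{lem:aoi}
At every operating point,
\begin{equation}\label{eq:A}
A_p=b+\frac{2}{qp}=\frac{2}{xp}-b,
\end{equation}
and consequently
\begin{equation}\label{eq:F}
A_p=F_q(x):=e^{K+ax}\left(\frac1x+\frac1q\right).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

All minima below are taken over operating points, so each is a lower bound at every root of \eqref{eq:fp}. A minimizer necessarily has $p=p_L$, since a larger root with the same $(q,\xi)$ would reduce $b+2/(qp)$. The minima are therefore the same whether one admits all roots, only the steady-state points of \cite{sun}, or only $p_L$.

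\subsection{Tuning the Channel Access Probability $q$}
We begin with a prescribed arrival rate. The following is \cite[Theorem~2]{sun}, with the root $p_*$ specified when there are several. It is not used in the other two theorems.

\begin{theorem}\label{th:q}
Fix $\xi\in(0,1]$, and let $p_*$ be the largest root of \eqref{eq:fp} for $q=1$. The minimum peak AoI is
\begin{equation}
\min_q A_p=\begin{cases}
2ae^{K+1}-\frac1\xi+1 & \text{if } a>1+bp_*,\\
\frac1\xi+\frac{2}{p_*}-1 & \text{otherwise}.
\end{cases}
\end{equation}
It is attained exactly when $p=p_L$ and
\begin{equation}
q=\begin{cases}
\left(a-be^{-K-1}\right)^{-1} & \text{if } a>1+bp_*,\\
1 & \text{otherwise}.
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:q}.
\end{proof}

By \eqref{eq:A}, this problem amounts to maximizing the link throughput $xp$. In the first case the optimum is the familiar ALOHA point $ax=1$.

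\subsection{Tuning the Packet Arrival Rate $\xi$}
For a prescribed access probability we recover \cite[Theorem~3]{sun}. Put
\begin{equation}\label{eq:D}
D_q=1+\sqrt{1+\frac{4}{aq}},\qquad p_q=\exp\left\{-K-\frac{2}{D_q}\right\}.
\end{equation}

\begin{theorem}\label{th:xi}
Fix $q\in(0,1]$. The minimum peak AoI is
\begin{equation}
\min_\xi A_p=\begin{cases}
\dfrac{aqD_q+2}{2qp_q} & \text{if } a>\frac{1}{2q},\\[2mm]
\dfrac2q\,e^{K+aq} & \text{otherwise}.
\end{cases}
\end{equation}
It is attained exactly when $p=p_L$ and
\begin{equation}
\xi=\begin{cases}
\dfrac{2qp_q}{aqD_q+2qp_q-2} & \text{if } a>\frac1{2q},\\[2mm]
1 & \text{otherwise}.
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Tuning $q$ and $\xi$ Jointly}
The main result is \cite[Theorem~4]{sun}, to which the proof adds uniqueness. Here $D_1$ and $p_1$ are the quantities \eqref{eq:D} at $q=1$.

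\begin{theorem}\label{th:main}
For every $a>0$ and $K\ge0$, the minimum peak AoI over all operating points is
\begin{equation}
A_p^*=\begin{cases}
\dfrac{aD_1+2}{2p_1} & \text{if } a>\frac12,\\[2mm]
2e^{K+a} & \text{otherwise}.
\end{cases}
\end{equation}
It is attained exactly when $q=1$, $p=p_L$ and
\begin{equation}
\xi=\xi^*=\begin{cases}
\dfrac{2p_1}{aD_1+2p_1-2} & \text{if } a>\frac12,\\[2mm]
1 & \text{otherwise}.
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The linear growth of $A_p^*$ with the density, noted in \cite{sun}, can also be read from \eqref{eq:F}. For $a\ge1$, the inequality $e^{ax}\ge eax$ and the choice $(q,x)=(1,1/a)$ give
\begin{equation}\label{eq:lin}
e^{K+1}a<A_p^*\le e^{K+1}(a+1).
\end{equation}

\section{Comparison and Discussion}\label{sec:disc}
Both proofs start from \eqref{eq:fp} and $A_p=b+2/(qp)$. From there, \cite{sun} proceeds through a case analysis of the roots (its Appendix~B), the implicit derivatives of $p$ and their signs (Appendix~C), a stationarity condition in $\xi$ solved together with \eqref{eq:fp} (Appendix~F), and the monotonicity in $q$ of the value in Theorem~\ref{th:xi} (Appendix~G). Here these four steps are replaced by the rearrangements \eqref{eq:inv} and \eqref{eq:F} and the derivative of $F_q$. Global optimality needs no separate argument, because this derivative changes sign only once.

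The last of the four steps is delicate in the original coordinates. For $a>1/(2q)$, the value is written in \cite{sun} as $e^K/q$ times $1/(e^k(k+1))$, with $k=-2/D_q$. The first factor decreases with $q$ and the second increases, so the monotonicity facts listed there do not by themselves settle the direction of the product. Comparing operating points of equal activity avoids the issue.

Finally, the condition $p=p_L$, which is left implicit in \cite[Theorem~4]{sun}, cannot be dropped by any proof. Let $a\ge6$, and let $s$ be the activity at the joint optimum, so that $as(1+s)=1$ by Appendix~\ref{app:main}. Put $H(x)=e^{ax}(1/x-1)$. By Lemma~\ref{lem:tri}, the operating points with parameters $(1,\xi^*)$ correspond to the solutions of $H(x)=H(s)$ in $(0,1]$. Since $as<1$ and $1/s-1=a+as-1<a$, we have
\[
H(1)=0<H(s)<ea<e^{a/2}=H(1/2).
\]
Hence there is another solution in $(1/2,1)$, and by \eqref{eq:F} its peak AoI exceeds $2e^{K+a/2}$. The linear bound \eqref{eq:lin} thus describes the largest root only. Parameter tuning in the presence of such bistability is studied, for age-threshold ALOHA, in \cite{zhao}.

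\section{Conclusion}\label{sec:conc}
We have reproved the three peak AoI optimization theorems of \cite{sun} within their high-mobility model. With the access probability and the activity as coordinates, the solutions of the fixed-point equation fill a triangle on which the peak AoI is explicit. Immediate channel access is then optimal by inspection, and the remaining minimization reduces to a quadratic equation. The minimum is a lower bound at every root and is attained at the largest one.

\appendices

\section{Proof of Lemmas \ref{lem:fp}--\ref{lem:aoi}}\label{app:lemmas}
\emph{Lemma~\ref{lem:fp}.} The first equation is the standard Rayleigh fading computation \cite{baccelli}. A PPP $\Psi$ of density $\mu$ satisfies $E\prod_{y\in\Psi}v(y)=\exp\{-\mu\int_{\mathbb R^2}(1-v(y))\,dy\}$ for measurable $v:\mathbb R^2\to[0,1]$; see \cite{haenggi}. Averaging in \eqref{eq:sinr} over $h_0$, then over the other gains, and then over $\Psi$ gives
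\[
p=e^{-K}E\prod_{y\in\Psi}\frac{1}{1+\theta R^\alpha|y|^{-\alpha}}
=\exp\left\{-K-\lambda x\int_{\mathbb R^2}\frac{dy}{1+|y|^\alpha/(\theta R^\alpha)}\right\}.
\]
The integral equals $\pi\theta^{2/\alpha}R^2\int_0^\infty(1+u^{\alpha/2})^{-1}du=cR^2$, so $p=e^{-K-ax}$.

For the second equation, cut time at the deliveries into independent, identically distributed cycles. A cycle consists of a geometric number of empty slots, with values in $\{0,1,\dots\}$ and mean $1/\xi-1=b$, followed by a geometric service time. Thus
\begin{equation}\label{eq:cycle}
E[T_k]=\frac1{qp},\qquad E[Y_k]=b+\frac1{qp}.
\end{equation}
A cycle contains $1/p$ transmissions on average. By the strong law of large numbers, $x=(1/p)/E[Y_k]$, that is, $1/x=1/q+bp$.

\emph{Lemma~\ref{lem:tri}.} At an operating point, \eqref{eq:pair} and $bp\ge0$ give $0<x\le q$, and solving \eqref{eq:pair} for $b=1/\xi-1$ gives \eqref{eq:inv}. Conversely, if $0<x\le q\le1$, then \eqref{eq:inv} defines $p,\xi\in(0,1]$ that satisfy \eqref{eq:pair}, and hence \eqref{eq:fp}.

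\emph{Lemma~\ref{lem:aoi}.} By \eqref{eq:defA}, \eqref{eq:cycle} and the strong law, $A_p=b+2/(qp)$. By \eqref{eq:pair}, $b=1/(xp)-1/(qp)$. These two identities give the second expression in \eqref{eq:A}, and also $A_p=(1/x+1/q)/p$, which is \eqref{eq:F}. \qed

\section{Proof of Theorem \ref{th:q}}\label{app:q}
With $\xi$ fixed, $x$ determines $p$ and $q$ through \eqref{eq:pair}. The throughput $xp=xe^{-K-ax}$ strictly increases up to $x=1/a$ and strictly decreases afterwards. Let $x_*=1/(1+bp_*)$ be the activity of the operating point $(1,\xi,p_*)$.

1) Suppose $a>1+bp_*$, that is, $x_*>1/a$. Then $p_*<\hat p:=e^{-K-1}$. For $q=1$, the continuous function $\Phi(p)-p$ has no zero in $(p_*,1]$ and is negative at $1$. Hence $\Phi(\hat p)<\hat p$, which says that $a>1+b\hat p$. Therefore $q=1/(a-b\hat p)$ lies in $(0,1)$, and $(q,\xi,\hat p)$ is an operating point with $x=1/a$. It is the only one that maximizes $xp$. By \eqref{eq:A} it is the only minimizer of $A_p$, with value $2ae^{K+1}-b$.

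2) Suppose $x_*\le1/a$. An operating point with $x>x_*$ has $qp\le p<p_*$, and one with $x<x_*$ has $xp<x_*p_*$. By the first and the second expression in \eqref{eq:A}, respectively, its peak AoI is strictly larger than that of $(1,\xi,p_*)$, which is $b+2/p_*$.

In both cases the minimizer has $p=p_L$, as observed after Lemma~\ref{lem:aoi}. \qed

\section{Proof of Theorems \ref{th:xi} and \ref{th:main}}\label{app:main}
By Lemmas~\ref{lem:tri} and~\ref{lem:aoi}, we must minimize $F_q(x)=e^{K+ax}(1/x+1/q)$ subject to $0<x\le q\le1$. For fixed $q$,
\[
F_q'(x)=\frac{e^{K+ax}}{x^2}\left[ax\left(1+\frac xq\right)-1\right].
\]
The bracket strictly increases from $-1$ on $x\ge0$, has the positive zero $2/(aD_q)$, and equals $2aq-1$ at $x=q$. So $F_q$ has a unique minimizer on $(0,q]$, which is $x=q$ if $a\le1/(2q)$ and $x=2/(aD_q)$ if $a>1/(2q)$. In the first case \eqref{eq:inv} and \eqref{eq:F} give $\xi=1$ and $A_p=2e^{K+aq}/q$. In the second they give
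\[
p=p_q,\qquad \frac1\xi=1+\frac{aqD_q-2}{2qp_q},\qquad A_p=\frac{aqD_q+2}{2qp_q}.
\]
The minimizer has $p=p_L$, as observed after Lemma~\ref{lem:aoi}. This proves Theorem~\ref{th:xi}.

If $(q,x)$ lies in the triangle and $q<1$, then $(1,x)$ also lies in it, and $F_1(x)<F_q(x)$. The joint minimum is therefore the minimum at $q=1$ and is attained nowhere else. This proves Theorem~\ref{th:main}. \qed

\end{document}
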